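# Bootstrapping Reasoning Without Concavity: A Square-Root Law for Learning from Answers Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping methods such as BRiTE teach a language model to reason using only evaluations of its own outputs. Their global guarantees typically assume a concave objective or a base model that already covers good reasoning. We determine what is possible with neither assumption. Consider models that generate $H$ tokens and whose logits differ from those of a base model by a function of norm at most $B$ in a reproducing kernel Hilbert space, where $1\le B\le\sqrt H$. We give an algorithm that matches the best such model, for every kernel, prompt distribution and verifier, in time $\exp(\tilde O(B\sqrt H))$. Up to logarithmic factors, this exponent is optimal among black-box algorithms, even those given exact posterior samples. Under the exponential time hypothesis, any method that returns a model of the original form, as BRiTE and PPO do, needs time $\exp(\tilde\Omega(B^2H))$. More generally, for $1\le A\le B\sqrt H$, our algorithm uses $\exp(\tilde O(A))$ prompts and $\exp(\tilde O(B^2H/A))$ time. This trade-off is optimal under a hardness assumption for sparse noisy parities. The main tool is a structure theorem: every model in the class is close to a signed mixture of randomly perturbed base models.

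## 1 Introduction

Large language models solve hard problems by writing out a chain of thought before they answer. When such chains are supplied, learning them is next-token prediction. Usually only the final answers can be checked, and the model has to find the reasoning itself.

Zhong et al. (2025) treat the thinking process as a latent variable and maximize the log-probability of a positive evaluation. Their algorithm, BRiTE, alternates posterior inference with fine-tuning. For logits in a reproducing kernel Hilbert space (RKHS), they prove convergence to a global optimum when the objective is concave. Concavity already fails for two tokens. Suppose each token $a\in\{\pm1\}$ has probability proportional to $e^{\theta a}$ and the verifier accepts equal tokens. The objective is then $\log((1+\tanh^2\theta)/2)$, which has a strict minimum at zero. This leaves the basic question open: *how much data and computation does it take to match the best reasoner in the class when no rationales are given?*

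Let $H$ be the length of the generated text and $B$ the RKHS radius. Rejection sampling can take $e^{\Omega(H)}$ attempts to see one success, even for $B=1$. Random search over parameters takes roughly $e^{B^2H}$ trials. We show that the right exponent is $B\sqrt H$.

- **A structure theorem.** Every model in the class is close in $\ell_1$ to a signed mixture of models built from Gaussian perturbations of the base model. The weights do not depend on the prompt (Theorem 4).
- **A globally optimal algorithm.** Fitting the weights is a convex problem. This gives an algorithm that competes with the best model in the class without concavity, coverage or realizability. It can also trade computation for data (Theorem 6).
- **Matching lower bounds.** The running time is optimal in the black-box model. Under hardness assumptions, leaving the model class is necessary and the whole trade-off is optimal (Theorem 8).

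| Supervision | Method | Prompts | Time |
|---|---|---|---|
| Rationales | Next-token prediction | polynomial | polynomial |
| Answers | This paper | $e^{\tilde O(A)}$ | $e^{\tilde O(B^2H/A)}$ |
| Answers | This paper, $A=B\sqrt H$ | $e^{\tilde O(B\sqrt H)}$ | $e^{\tilde O(B\sqrt H)}$ |
| Answers | Any black-box method | any | $e^{\Omega(B\sqrt H)}$ |
| Answers | Any method that stays in the class (conditional) | any | $e^{\tilde\Omega(B^2H)}$ |
| Answers | Any method (conditional) | $e^{O(A)}$ | $e^{\tilde\Omega(B^2H/A)}$ |

In short, the worst-case price of missing rationales is $\exp(\tilde\Theta(B\sqrt H))$. The algorithm outputs a large ensemble and is not proposed for practical use.

### 1.1 Related Works

**EM-type methods.** STaR (Zelikman et al., 2022), ReST$^{\mathrm{EM}}$ (Singh et al., 2024) and BRiTE follow the pattern of expectation maximization. The mirror descent analyses of Kunstner et al. (2021) and Zhong et al. (2025) give stationarity in general and optimality under concavity. Other global guarantees for outcome rewards depend on coverage by the base model or on realizability of a regularized optimal policy (Foster et al., 2025; Huang et al., 2026; Rajaraman et al., 2026).

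**Learning chains of thought.** Malach (2024) and Joshi et al. (2025) show that simple autoregressive models are efficiently learnable from rationales. The latter also prove hardness of learning from answers. Hanneke et al. (2026) compare the two sample complexities. Doron-Arad et al. (2026) treat stochastic generators and learn logistic ones from full trajectories in polynomial time. We know of no earlier answer-only algorithm for the RKHS class whose running time is subexponential in $H$.

**Halfspaces.** The closest precedents concern one neuron with Lipschitz constant or inverse margin $L$. It can be learned in time $e^{\tilde O(L^2)}$ from few samples (Ben-David and Simon, 2000), or in time $e^{\tilde O(L)}$ from many (Shalev-Shwartz et al., 2011). Shalev-Shwartz et al. (2012) discuss this contrast, and Diakonikolas et al. (2019) show that proper learners essentially need the larger exponent. A majority vote over $H$ identically distributed tokens is such a neuron, with $L\approx B\sqrt H$. We obtain the same exponents for arbitrary functions of $H$ adaptively generated tokens, together with the curve between them. Similar curves are known for random constraint satisfaction (Raghavendra et al., 2017).

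**Techniques.** Extrapolation in a noise level appears in statistics (Cook and Stefanski, 1994) and in quantum error mitigation (Temme et al., 2017). Bounding its cost by complex analysis is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). We also use random features (Rahimi and Recht, 2008), the link between regret and sums of maximized likelihoods (Shtarkov, 1987), and Barker's (1965) sampling rule. The key new step is Lemma 3. It continues the Gaussian mixture martingale (see Abbasi-Yadkori et al., 2011) to complex variances, with a bound that is independent of dimension and adaptivity.

### 1.2 Notations

We write $t_+=\max(t,0)$ and $\sigma(t)=1/(1+e^{-t})$. The symbols $C,C_0,C_1$ denote absolute constants. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the length, the vocabulary size and the inverse accuracy.

For $\theta$ in a Hilbert space, $v\sim\mathcal N(\theta,\tau)$ means that $\psi\mapsto\langle v,\psi\rangle$ is the Gaussian process with mean $\langle\theta,\psi\rangle$ and covariance $\tau\langle\psi,\psi'\rangle$. Any calculation for a fixed prompt involves finitely many vectors, so $v$ may be treated there as an ordinary Gaussian vector.

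## 2 Preliminaries

**Models.** Given a prompt $x$, a model generates a trace $z=a_{1:H}$ over a finite vocabulary $\mathcal V$. The trace contains both the thought and the answer. A state $s$ is a prompt together with a prefix. We use the token-level form of the RKHS assumption of Zhong et al. (2025), who normalize over whole sequences.

**Assumption 1.** There are a base model $P_0$ and a feature map $\phi$ into a Hilbert space, with $\|\phi(s,a)\|\le1$, such that
$$P_\theta(a\mid s)\propto P_0(a\mid s)\exp\langle\theta,\phi(s,a)\rangle .$$
The comparison class is $\{P_\theta:\|\theta\|\le B\}$, where $1\le B\le\sqrt H$.

The base model and the features may depend on the entire state in any way. For $B>\sqrt H$, our upper bounds apply after padding the trace to length $\lceil B^2\rceil$.

**Tasks and objective.** A task is a pair $(x,r)$ drawn from an unknown distribution. Here $r(z)\in[0,1]$ is the probability that the verifier accepts $z$. A reference answer $y^*$ corresponds to $r(z)=\mathbf 1\{a_H=y^*\}$.

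Fix a convex, nondecreasing, $1$-Lipschitz function $\ell$ on $[0,1]$, and extend it to the right with slope one. The risk of a model $P$ is
$$\mathcal R(P)=\mathbb E_{(x,r)}\,\ell\Big(\sum_z(1-r(z))\,P(z\mid x)\Big).$$
The choice $\ell(t)=t$ gives the error rate. Section 3.3 recovers the objective of BRiTE.

**Access.** The learner can evaluate $P_0(\cdot\mid s)$ and the kernel $\langle\phi(s,a),\phi(s',a')\rangle$. It can draw training tasks and call their verifiers. At test time it sees only the prompt. Each of these operations, and each real arithmetic operation or random draw, takes unit time.

## 3 Signed Mixtures and the Algorithm

### 3.1 A Reasoner as a Signed Mixture

Adding noise of variance $\tau$ to a good parameter $\theta$ has two effects. It makes $\theta$ easier to find, because $\mathcal N(\theta,\tau)$ can be simulated by reweighting about $e^{B^2/\tau}$ draws from $\mathcal N(0,\tau)$. It can also destroy the trace once $\tau\gg1/H$. Random search avoids this damage and pays $e^{B^2H}$.

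We accept the damage and undo it with a signed combination of noise levels, at cost $e^{\tilde O(\tau H)}$. The two costs balance at $\tau\approx B/\sqrt H$.

Call a holomorphic function $f$ on $\{\operatorname{Re}\omega>0\}$ *admissible* if $|f|\le1$ on $[1,\infty)$ and
$$|f(\omega)|\le\exp\Big(\frac{1+|\omega|}{\cos\arg\omega}\Big).$$

**Lemma 2 (Extrapolation).** *Let $A\ge1$ and $\epsilon\in(0,1/2]$. There are an integer $m\le CA(\log^2(2A)+\log(1/\epsilon))$, nodes $\omega_0,\dots,\omega_m\in[2A,11A]$ and explicit real coefficients $c_j$ with $\sum_jc_j=1$ and $\sum_j|c_j|\le e^{3m}$, such that every admissible $f$ satisfies*
$$\Big|f(1)-\sum_jc_jf(\omega_j)\Big|\le\epsilon .$$

*Proof.* See Appendix A.1. ∎

A *Gaussian procedure with budget $\Gamma$* is a randomized algorithm that accesses a vector $v$ only through a fixed number of measurements $Y_k=\langle v,\psi_k\rangle+G_k$. The $G_k$ are independent standard normals. The $\psi_k$ may be chosen adaptively, subject to $\sum_k\|\psi_k\|^2\le\Gamma$.

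**Lemma 3 (Complex variance).** *Fix $\theta$ and a Gaussian procedure with budget $\Gamma$ and output in $[-1,1]$. For $\omega\ge1$, let $f(\omega)$ be its expected output when $v\sim\mathcal N(\theta,(\omega-1)/(2\Gamma))$. Then $f$ extends to an admissible function.*

*Proof.* See Appendix A.2. ∎

Measuring every logit would cost a factor $|\mathcal V|$ in the budget. We avoid this by using two vectors. The model $P_{u,v}$ generates the token at state $s$ as follows.

1. Draw $a\sim P_u(\cdot\mid s)$.
2. Repeat $J$ times: draw $a'\sim P_u(\cdot\mid s)$, and replace $a$ by $a'$ with probability $\sigma(\langle v-u,\phi(s,a')-\phi(s,a)\rangle)$.
3. Emit $a$.

This is Barker's chain with proposal $P_u$ and target $P_v$. Its next-token probabilities can be computed with $J$ products of a vector and a $|\mathcal V|\times|\mathcal V|$ matrix.

Fix $A\in[1,B\sqrt H]$ and $\epsilon\in(0,1/2]$. Take $(\omega_j,c_j)$ from Lemma 2 and set $W=\sum_j|c_j|$. With $C_0$ sufficiently large, define
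$$\Lambda=\log\frac{8H|\mathcal V|}{\epsilon},\qquad J=\lceil4\Lambda\rceil,\qquad\Gamma=C_0H\Lambda^2,\qquad\tau_*=\frac A{2\Gamma},\qquad\tau_j=\frac{\omega_j-1}{2\Gamma}.$$
Then $\tau_*\le\tau_j\le6A/\Gamma$.

Let $\mathbb E_j$ denote expectation over independent $u\sim\mathcal N(0,\tau_*)$ and $v\sim\mathcal N(0,\tau_j)$. The density that shifts both means to $\theta$ is
$$\rho_{\theta,j}(u,v)=\exp\Big(\frac{\langle u,\theta\rangle}{\tau_*}+\frac{\langle v,\theta\rangle}{\tau_j}-\frac{\|\theta\|^2}{2\tau_*}-\frac{\|\theta\|^2}{2\tau_j}\Big).$$

**Theorem 4 (Structure).** *For every $\theta$ and every prompt $x$,*
$$\Big\|P_\theta(\cdot\mid x)-\sum_{j=0}^mc_j\,\mathbb E_j\big[\rho_{\theta,j}(u,v)\,P_{u,v}(\cdot\mid x)\big]\Big\|_1\le3\epsilon .$$

*Proof.* See Appendix A.3. ∎

The models being mixed do not depend on $\theta$, and the weights do not depend on $x$. The weights can therefore be learned by a linear method.

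### 3.2 Signed Ensemble Bootstrapping

Given models $P^1,\dots,P^K$ and probability vectors $p,q$ on $[K]$, define
$$U_{p,q}=\frac{W+1}2\sum_ip_iP^i-\frac{W-1}2\sum_iq_iP^i .$$
For a fixed prompt, let $U(s)$ be the mass that $U_{p,q}$ gives to traces extending $s$. We turn this signed measure into an autoregressive model by
$$\widehat P_{p,q}(a\mid s)=\frac{U(sa)_+}{\sum_bU(sb)_+}.$$

**Lemma 5.** *The model $\widehat P_{p,q}$ is well defined on every state it reaches, and $\widehat P_{p,q}(z\mid x)\le U_{p,q}(z\mid x)_+$.*

*Proof.* Both masses equal one at the empty prefix. Suppose $0<\widehat P(s)\le U(s)$. The denominator at $s$ is at least $\sum_bU(sb)=U(s)>0$. Hence $\widehat P(sa)\le U(sa)_+$, and the claim follows by induction. ∎

The failure probability of $\widehat P_{p,q}$ on a task is thus at most
$$S(p,q)=\sum_z(1-r(z))\,U_{p,q}(z\mid x)_+ ,$$
which is convex in $(p,q)$. The algorithm minimizes this bound. Its parameters are
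$$M=\Big\lceil\frac{4W^2}{\epsilon^2}e^{6B^2/\tau_*+2A}\Big\rceil,\qquad K=(m+1)M,\qquad n=\Big\lceil\frac{W^2K^2}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{36W^2\log K}{\epsilon^2}\Big\rceil .$$

- **Perturb.** For each $j$, draw $M$ independent pairs $(u,v)$ under $\mathbb E_j$. Let $P^1,\dots,P^K$ be the resulting models $P_{u,v}$, and let $\bar P$ be their uniform mixture. Start with uniform $p$ and $q$.
- **Generate.** In round $t=1,\dots,N$, draw a task. Sample $z_1,\dots,z_n\sim\bar P(\cdot\mid x)$ and obtain verdicts $o_1,\dots,o_n\in\{0,1\}$. Set
$$\widehat S_t(p,q)=\frac1n\sum_{k=1}^n(1-o_k)\frac{U_{p,q}(z_k\mid x)_+}{\bar P(z_k\mid x)} .$$
- **Update.** Let $(g,g')$ be a subgradient of $\ell\circ\widehat S_t$ at the current $(p,q)$. Multiply $p_i$ by $e^{-\eta g_i}$ and $q_i$ by $e^{-\eta g'_i}$, where $\eta=W^{-1}\sqrt{\log K/(2N)}$. Renormalize both vectors.
- **Output.** Return $\widehat P=\widehat P_{\bar p,\bar q}$, where $(\bar p,\bar q)$ is the average of the $N$ iterates.

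Each value of a Gaussian process is sampled when first needed, conditionally on the earlier values. Only kernel evaluations are required.

**Theorem 6 (Main theorem).** *Under Assumption 1, for every task distribution, every $A\in[1,B\sqrt H]$ and every $\epsilon\in(0,1/2]$,*
$$\mathbb E\,\mathcal R(\widehat P)\le\inf_{\|\theta\|\le B}\mathcal R(P_\theta)+6\epsilon .$$
*The number of training tasks satisfies*
$$N\le B^2H\Lambda^2\exp\big(CA(\log^2(2A)+\log(1/\epsilon))\big).$$
*Training, and generating a trace from $\widehat P$, take time at most $\exp(CB^2H\Lambda^2/A)$.*

*Proof.* See Appendix B. ∎

At $A=B\sqrt H$, all resources are at most $\exp(O(B\sqrt H\Lambda^2))$. At $A=1$, the number of tasks is $\tilde O(B^2H)\,\mathrm{poly}(1/\epsilon)$.

### 3.3 Connections to Existing Learning Paradigms

**Example 1 (The objective of BRiTE).** For reference answers, let $\mathcal L(P)=\mathbb E\log P(a_H=y^*\mid x)$. Given $\delta\in(0,1)$, take
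$$\lambda=\frac{\delta}{4|\mathcal V|},\qquad\epsilon=\frac{\lambda\delta}{12},\qquad\ell(t)=-\lambda\log(1+\lambda-t).$$
Let $P'$ follow $\widehat P$, except that with probability $\delta/4$ it answers uniformly. If $\widehat P$ succeeds with probability $V$, then $P'$ succeeds with probability at least $(1-\delta/4)(V+\lambda)$. Theorem 6 gives
$$\mathbb E\,\mathcal L(P')\ge\sup_{\|\theta\|\le B}\mathcal L(P_\theta)-\delta .$$
No concavity of $\mathcal L$ is needed.

**Example 2 (Supervised rationales).** Suppose $N$ traces from some $P_\theta$ in the class are given. Online gradient descent on the token log-loss has regret at most $2B\sqrt{NH}$. Consider the predictor at a random round, which keeps updating within its own trace. By the chain rule and Pinsker's inequality, its expected total variation distance from $P_\theta$ is at most $(B^2H/N)^{1/4}$. This standard argument gives the first row of the table.

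**Example 3 (Rejection sampling).** Take uniform base tokens in $\{\pm1\}$ and $\phi(s,a)=a$. Accept a trace when $\sum_ha_h\ge H/2$. The base model succeeds with probability at most $e^{-H/8}$, while $\theta=1$ fails with probability at most $e^{-H/30}$. A method that waits for an accepted sample from the base model needs $e^{\Omega(H)}$ rollouts.

**Example 4 (Tools).** A random response of the environment is a step with $\phi(s,\cdot)=0$. At such steps all the $P^i$, and also $\widehat P$, follow $P_0$. These probabilities cancel from every ratio in the algorithm, so they need not be known. Theorem 6 therefore also covers agents in unknown stochastic environments.

## 4 Lower Bounds

All instances below have binary tokens and reference answers, and performance is measured by accuracy. A *posterior oracle* takes $\theta$, $x$ and $y$ and returns a sample from $P_\theta(\cdot\mid x,a_H=y)$. It is the ideal version of the inference step of BRiTE.

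The last part of the theorem uses a near-exponential form of the sparse noisy parity assumption, whose basic form appears in Alekhnovich (2003). It is consistent with the algorithms we know of. We do not derive it from a weaker assumption.

**Assumption 7.** There are $\delta,c>0$ such that the following holds for large $d$ and $\log^2d\le l\le d/2$. Let $b\in\{\pm1\}^d$ be uniform. An example is a uniform $l$-subset $x$ of $[d]$ with label $\prod_{i\in x}b_i$, flipped with probability $1/20$. No algorithm using $2^{\delta l}$ examples and time $2^{d/\log^cd}$ predicts a fresh label with probability $0.6$.

**Theorem 8.** *Let $1\le B\le\sqrt H$, with $H$ large. Costs include training and answering one test prompt.*

1. *There is a family of instances, each with optimal accuracy at least $0.9$, on which reaching expected accuracy $0.6$ takes $\exp(\Omega(B\sqrt H))$ steps when $P_0$ is accessed by queries. This holds even with a posterior oracle.*
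2. *Assume the randomized exponential time hypothesis. There is $\epsilon_0>0$ such that returning a model $P_\theta$, of any norm, with expected accuracy within $\epsilon_0$ of optimal takes time $\exp(\tilde\Omega(B^2H))$. This also holds with a posterior oracle.*
3. *Suppose Assumption 7 holds and $4\log^2H\le l\le B\sqrt H/(6\log(20H))$. Any learner that uses at most $2^{\delta l}$ tasks and comes within $0.3$ of the optimal accuracy takes time $\exp(\tilde\Omega(B^2H/l))$.*

*Proof.* See Appendix C. ∎

Part 1 is unconditional and applies to the access model used by our algorithm. Part 2 applies to BRiTE, rejection sampling fine-tuning and policy gradient methods on this class, since each returns some $P_\theta$. Part 3 and Theorem 6 together say that the optimal time $T$ with $N$ tasks obeys
$$\log N\cdot\log T=\tilde\Theta(B^2H)$$
until $\log N$ and $\log T$ meet near $B\sqrt H$.

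## 5 Conclusion

For RKHS logits of norm $B\le\sqrt H$, learning to reason from answers alone has black-box complexity $\exp(\tilde\Theta(B\sqrt H))$. Exact posterior inference does not lower this worst-case cost. Under the exponential time hypothesis, fine-tuning within the class cannot attain it, whereas a convex method on a signed ensemble does. The logarithmic factors, the exact exponent for $B>\sqrt H$, and logits that are nonlinear in the trained parameters remain open.

## A Proofs for the Structure Theorem

### A.1 Proof of Lemma 2

Set $L=2+\log(2A)$, $a=1-1/L$ and $R=2(2A)^{1/a}$. Since $(2A)^{1/(L-1)}\le e$, we have $4A\le R\le11A$.

For $|\chi|<1$, let $\omega(\chi)=(R(1-\chi))^a$. Then $|\arg\omega(\chi)|\le a\pi/2$, so
$$\cos\arg\omega(\chi)\ge\sin\frac\pi{2L}\ge\frac1L .$$
For admissible $f$, the function $g(\chi)=f(\omega(\chi))e^{-L^2\omega(\chi)}$ is holomorphic on the unit disk and satisfies
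$$|g|\le\exp\big(L(1+|\omega|)-L|\omega|\big)=e^L .$$

Let $m=\lceil R(L^2+L+\log(2R/\epsilon))\rceil$, which obeys the stated bound. Put $\chi_j=j/(2m)$ for $0\le j\le m$, and $\chi_*=1-1/R\ge3/4$. Then $\omega(\chi_*)=1$ and $\omega_j:=\omega(\chi_j)\in[2A,11A]$.

Let $b_j$ be the Lagrange coefficients for extrapolating from the nodes $\chi_j$ to $\chi_*$. They satisfy
$$\sum_j|b_j|\le\sum_j\frac{(2m)^m}{j!\,(m-j)!}=\frac{(4m)^m}{m!}\le(4e)^m .$$
Hermite's remainder formula reads
$$g(\chi_*)-\sum_jb_jg(\chi_j)=\frac1{2\pi i}\oint\frac{g(\chi)}{\chi-\chi_*}\prod_j\frac{\chi_*-\chi_j}{\chi-\chi_j}\,d\chi .$$
Let the contour tend to the unit circle. Since $0\le(\chi_*-\chi_j)/(1-\chi_j)\le\chi_*$, the remainder has modulus at most $e^LRe^{-m/R}$.

Multiply by $e^{L^2}$ and set $c'_j=b_je^{L^2(1-\omega_j)}$. Then $|c'_j|\le|b_j|$, and the choice of $m$ gives
$$\Big|f(1)-\sum_jc'_jf(\omega_j)\Big|\le\frac\epsilon2 .$$
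The constant function $1$ is admissible, so $|1-\sum_jc'_j|\le\epsilon/2$. Obtain the $c_j$ by adding $1-\sum_jc'_j$ to $c'_0$. This adds at most $\epsilon/2$ to the error, because $|f(\omega_0)|\le1$. Finally, $\sum_j|c_j|\le(4e)^m+1\le e^{3m}$. ∎

### A.2 Proof of Lemma 3

Let $\mathbb E_\theta$ denote expectation over the transcript, including the internal randomness, when $v=\theta$. Define
$$\xi=\sum_k\big(Y_k-\langle\theta,\psi_k\rangle\big)\psi_k,\qquad F=\sum_k\psi_k\otimes\psi_k .$$
The transcript under $v=\theta+e$ has density $\exp(\langle\xi,e\rangle-\langle e,Fe\rangle/2)$ with respect to the transcript under $\theta$.

Let $\lambda_i$ be the positive eigenvalues of $F$, so that $\sum_i\lambda_i\le\Gamma$. Let $\xi_i$ be the corresponding coordinates of $\xi$, which lies in the range of $F$. Averaging the density over $e\sim\mathcal N(0,\tau)$ gives
$$Z_\tau=\prod_i(1+\tau\lambda_i)^{-1/2}\exp\Big(\frac{\tau\xi_i^2}{2(1+\tau\lambda_i)}\Big).$$
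Thus $\mathbb E_\theta Z_\tau=1$ for every real $\tau\ge0$. Moreover $f(\omega)=\mathbb E_\theta[\text{output}\cdot Z_\tau]$ with $\tau=(\omega-1)/(2\Gamma)$.

Now let $\omega$ be complex with $\operatorname{Re}\omega>0$, and define $Z_\tau$ by the same formula with principal square roots. Put $\zeta=(1+\omega)/2$, so that $\operatorname{Re}\zeta>1/2$. For $0<\lambda\le\Gamma$,
$$1+\tau\lambda=\Big(1-\frac\lambda\Gamma\Big)+\frac\lambda\Gamma\,\zeta .\tag{1}$$

Take any real $t\ge|\zeta|^2/(\Gamma\operatorname{Re}\zeta)$. The function $w\mapsto|w|^2/\operatorname{Re}w$ is convex on the right half-plane, so (1) gives
$$\frac{|1+\tau\lambda|^2}{\operatorname{Re}(1+\tau\lambda)}\le1+t\lambda,\qquad\text{that is,}\qquad\operatorname{Re}\frac1{1+\tau\lambda}\ge\frac1{1+t\lambda}.$$
Using $\frac\tau{1+\tau\lambda}=\frac1\lambda\big(1-\frac1{1+\tau\lambda}\big)$, we obtain
$$\operatorname{Re}\frac\tau{1+\tau\lambda}\le\frac t{1+t\lambda}.$$

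By (1) we also have $\prod_i|1+\tau\lambda_i|\ge\prod_i(1-\lambda_i/(2\Gamma))\ge1/2$. Therefore, on every transcript,
$$|Z_\tau|\le\sqrt2\,Z_t\prod_i(1+t\lambda_i)^{1/2}\le\sqrt2\,e^{t\Gamma/2}Z_t .$$
A single $t$ works on each compact set of $\omega$, and $\mathbb E_\theta Z_t=1$. By dominated convergence and Morera's theorem, $\mathbb E_\theta[\text{output}\cdot Z_\tau]$ is holomorphic in $\omega$.

Choose the smallest allowed $t$ and use $|\arg\zeta|\le|\arg\omega|$. This gives
$$|f(\omega)|\le\sqrt2\exp\Big(\frac{|\zeta|}{2\cos\arg\zeta}\Big)\le\sqrt2\exp\Big(\frac{1+|\omega|}{4\cos\arg\omega}\Big)\le\exp\Big(\frac{1+|\omega|}{\cos\arg\omega}\Big).$$
On $[1,\infty)$, $f$ is an expected output, so $|f|\le1$ there. ∎

### A.3 Proof of Theorem 4

Fix the prompt and omit it from the notation. Write $Q_j=\mathbb E_j[\rho_{\theta,j}P_{u,v}]$. This is the average of $P_{u,v}$ over independent $u\sim\mathcal N(\theta,\tau_*)$ and $v\sim\mathcal N(\theta,\tau_j)$. The law of $u$ does not depend on $j$.

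Since $A\le H$, we have $m=O(H\Lambda^2)$, with a constant independent of $C_0$. For large $C_0$ we also have $\tau_*\le1/(8\Lambda)$.

**Step 1: $P_{u,\theta}$ is close to $P_\theta$.** At a state $s$, let $\Delta(a)=\langle\theta-u,\phi(s,a)\rangle$. Then $P_\theta(a\mid s)\propto P_u(a\mid s)e^{\Delta(a)}$, and Barker's chain is reversible for this law.

If $\max_a|\Delta(a)|\le1/2$, every proposal is accepted with probability at least $\sigma(-1)>1/4$. By Doeblin's condition, the emitted token is then within total variation $(3/4)^J\le e^{-\Lambda}$ of $P_\theta(\cdot\mid s)$. For each fixed $s$, the bound on $\Delta$ fails with probability at most $2|\mathcal V|e^{-1/(8\tau_*)}\le2|\mathcal V|e^{-\Lambda}$.

The total variation distance between two trace laws is at most the expected sum of the next-token distances along a trace from $P_\theta$. That trace is independent of $u$. Hence
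$$\mathbb E_u\|P_{u,\theta}-P_\theta\|_1\le2H(1+2|\mathcal V|)e^{-\Lambda}\le\epsilon .\tag{2}$$

**Step 2: reduction to Gaussian measurements.** Fix $u$. The model $P_{u,v}$ uses $v$ only in $HJ$ coin flips, each with bias $\sigma(\langle v-u,\psi\rangle)$ for an adaptively chosen $\psi$ with $\|\psi\|\le2$.

We use the following fact (Andrews and Mallows, 1974; Stefanski, 1991). Let $G$ be standard normal, and let $X$ be independent with the Kolmogorov distribution
$$\Pr(X\le t)=\frac{\sqrt{2\pi}}t\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8t^2)} .$$
Then $2XG$ has distribution function $\sigma$.

Put $\kappa=1/(4X^2)$. The formula gives $\Pr(\kappa\ge t)=O(\sqrt t\,e^{-\pi^2t/2})$ as $t\to\infty$, so $C_1=\log\mathbb Ee^\kappa$ is finite.

Draw independent copies $\kappa_1,\dots,\kappa_{HJ}$ in advance. Implement the $k$-th coin by measuring $Y_k=\langle v,\sqrt{\kappa_k}\,\psi\rangle+G_k$ and accepting if $Y_k>\sqrt{\kappa_k}\langle u,\psi\rangle$. This reproduces $P_{u,v}$ exactly.

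Given the $\kappa_k$, this is a Gaussian procedure with budget $\Gamma$ unless $4\sum_k\kappa_k>\Gamma$. By Markov's inequality, the exceptional event has probability at most
$$\exp(C_1HJ-\Gamma/4)\le\frac\epsilon{1+W}.$$
The last inequality holds for large $C_0$, because $HJ\le5H\Lambda$ and $\log W\le3m=O(H\Lambda^2)$.

**Step 3: extrapolation.** Outside the exceptional event, apply Lemmas 3 and 2 to each $[-1,1]$-valued function of the trace. The conditional extrapolation error is then at most $\epsilon$ in $\ell_1$. On the exceptional event it is at most $1+W$. Averaging over the $\kappa_k$ gives, for every $u$,
$$\Big\|P_{u,\theta}-\sum_jc_j\,\mathbb E_{v\sim\mathcal N(\theta,\tau_j)}P_{u,v}\Big\|_1\le2\epsilon .$$
Average over $u\sim\mathcal N(\theta,\tau_*)$ and add (2). ∎

## B Proof of Theorem 6

We first show that the sampled ensemble approximates the mixture in $\ell_1$, although there are exponentially many traces.

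**Lemma 9.** *For every prompt and every $j$, $\sum_z(\mathbb E_jP_{u,v}(z)^4)^{1/4}\le e^A$.*

*Proof.* Let $g=(u/\sqrt{\tau_*},v/\sqrt{\tau_j})$, a standard Gaussian vector. An *extended trace* records all proposals and coin flips. By Minkowski's inequality, it suffices to bound the corresponding sum over extended traces.

An extended trace of positive probability has likelihood $f(g)=\prod_kf_k(g)$, with at most $3HJ$ factors. Each factor is a softmax or logistic probability. It is log-concave in $g$ and satisfies $\|\nabla\log f_k\|^2\le8\tau_j\le48A/\Gamma$.

Let $g^*$ maximize $4\log f(g)-\|g\|^2/2$. Then $4\nabla\log f(g^*)=g^*$, and concavity gives $f(g)^4\le f(g^*)^4e^{\langle g^*,g-g^*\rangle}$. Taking expectations yields
$$(\mathbb Ef(g)^4)^{1/4}\le f(g^*)\,e^{-\|g^*\|^2/8}.\tag{3}$$

Along the extended trace, define $g_1=0$ and $g_{k+1}=g_k+4\nabla\log f_k(g_k)$. Concavity gives
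$$\log\frac{f_k(g^*)}{f_k(g_k)}\le\frac{\|g^*-g_k\|^2-\|g^*-g_{k+1}\|^2}8+2\|\nabla\log f_k(g_k)\|^2 .$$
Summing over $k$ bounds the right side of (3) by $e^{288HJA/\Gamma}\prod_kf_k(g_k)$.

Each $g_k$ depends only on earlier outcomes, so the products $\prod_kf_k(g_k)$ sum to one over extended traces. Finally, $288HJ/\Gamma\le1$ for large $C_0$. ∎

**Lemma 10.** *For each $\theta$ with $\|\theta\|\le B$, there are probability vectors $p^*,q^*$, depending only on $\theta$ and the ensemble, such that for every prompt $x$,*
$$\mathbb E\,\|U_{p^*,q^*}(\cdot\mid x)-P_\theta(\cdot\mid x)\|_1\le4\epsilon .$$

*Proof.* Let $\widetilde Q_j$ be the empirical average of $\rho_{\theta,j}P_{u,v}$ over the $M$ pairs at level $j$. Its mean is $Q_j$. Gaussian integration gives $(\mathbb E_j\rho_{\theta,j}^4)^{1/4}\le e^{3B^2/\tau_*}$. By Cauchy–Schwarz and Lemma 9,
$$\mathbb E\|\widetilde Q_j-Q_j\|_1\le\frac1{\sqrt M}\sum_z\big(\mathbb E_j[\rho_{\theta,j}^2P_{u,v}(z)^2]\big)^{1/2}\le\frac{e^{3B^2/\tau_*+A}}{\sqrt M}\le\frac\epsilon{2W}.$$

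Normalize the weights at level $j$ to sum to one, and call the resulting mixture $\widehat Q_j$. The normalization does not depend on the prompt. Also
$$\|\widehat Q_j-\widetilde Q_j\|_1=\big|1-\|\widetilde Q_j\|_1\big|\le\|\widetilde Q_j-Q_j\|_1 .$$
With Theorem 4, this gives $\mathbb E\|\sum_jc_j\widehat Q_j-P_\theta\|_1\le4\epsilon$.

The positive $c_j$ sum to $(W+1)/2$, and the negative ones sum to $-(W-1)/2$. Hence $\sum_jc_j\widehat Q_j$ has the form $U_{p^*,q^*}$. ∎

*Proof of Theorem 6.* Fix $\theta$ with $\|\theta\|\le B$ and condition on the ensemble. Define the convex function $\Phi(p,q)=\mathbb E_{(x,r)}\,\ell(S(p,q))$.

**Estimation.** For a fixed task and fixed $(p,q)$, the quantity $\widehat S_t$ is an average of $n$ independent variables in $[0,WK]$ with mean $S$. Its standard deviation is therefore at most $\epsilon$. Jensen's inequality and the Lipschitz property give
$$\Phi(p,q)\le\mathbb E\,\ell(\widehat S_t(p,q))\le\Phi(p,q)+\epsilon .\tag{4}$$

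**Optimization.** Let $D_i=n^{-1}\sum_kP^i(z_k\mid x)/\bar P(z_k\mid x)$. It has mean one and variance at most $K/n$. Hence
$$\mathbb E\max_iD_i^2\le2+2K^2/n\le4 .$$
The subgradients satisfy $|g_i|,|g'_i|\le WD_i$.

On one simplex, exponential weights has regret at most $\log K/\eta+\frac\eta2\sum_t\|g_t\|_\infty^2$. Apply this bound to both simplices and use the convexity of $\ell\circ\widehat S_t$. The expected regret against $(p^*,q^*)$ is at most
$$\frac{2\log K}\eta+4\eta NW^2\le6W\sqrt{N\log K}\le\epsilon N .$$
Each iterate is independent of the data in its own round. By (4) and the convexity of $\Phi$,
$$\mathbb E\,\Phi(\bar p,\bar q)\le\Phi(p^*,q^*)+2\epsilon .$$

**Comparison.** Lemma 5 gives $\mathcal R(\widehat P)\le\Phi(\bar p,\bar q)$. Since $U_+\le P_\theta+|U-P_\theta|$, we also have
$$\Phi(p^*,q^*)\le\mathcal R(P_\theta)+\mathbb E_x\|U_{p^*,q^*}(\cdot\mid x)-P_\theta(\cdot\mid x)\|_1 .$$
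Average over the ensemble and apply Lemma 10. This gives $\mathbb E\,\mathcal R(\widehat P)\le\mathcal R(P_\theta)+6\epsilon$ for every $\theta$ in the ball.

**Resources.** We have $\log W=O(A\Lambda^2)$ and $A\le B^2H/A$. Therefore $\log K=O(B^2H\Lambda^2/A)$. The bound on $N$ follows from $W\le e^{3m}$. All computations, including conditional Gaussian sampling, take time polynomial in $K,n,N,H$ and $|\mathcal V|$. This gives the time bound. ∎

## C Proof of Theorem 8

All three parts use one construction. To *read coordinate $i$*, generate $n'$ tokens in $\{\pm1\}$ with uniform base law and feature $\phi(s,a)=ae_i$. Take their majority, breaking ties toward $+1$.

Suppose $\theta_i=\beta b_i$, where $b_i\in\{\pm1\}$ and $0<\beta\le1$. Each token has mean $b_i\tanh\beta$, and $\tanh\beta\ge3\beta/4$. By Hoeffding's inequality,
$$\Pr(\text{the reading differs from }b_i)\le e^{-n'\beta^2/4}.\tag{5}$$
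Different readings are independent. Unused positions are uniform and have zero features. The last token is the answer. It also has zero features, and its law is specified by $P_0$.

**Part 1.** Set $\beta^2=B/\sqrt H$, $n'=\lceil14/\beta^2\rceil$ and $d=\lfloor B\sqrt H/16\rfloor$. Then $dn'\le H-1$ and $\beta\sqrt d\le B$. By (5), each reading errs with probability less than $1/32$.

A Hamming ball of radius $d/4$ has measure at most $e^{-d/8}$. A greedy choice therefore gives a code $\mathcal B\subseteq\{\pm1\}^d$ with $|\mathcal B|\ge e^{d/8}$ and all distances greater than $d/4$.

Prompts are uniform on $\{0,1\}^H$. Choose a uniformly random function $F:\mathcal B\times\{0,1\}^H\to\{\pm1\}$ and a uniform $b^*\in\mathcal B$. The model reads all $d$ coordinates and decodes them to a nearest codeword $b$. It answers $F(b,x)$ with probability $0.99$. The reference answer is $F(b^*,x)$.

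Under $\theta=\beta b^*$, more than $d/8$ readings err with probability at most $e^{-d/60}$. The optimal accuracy is thus at least $0.9$.

Every answer has probability at least $0.01$ under every $\theta$. A posterior call can therefore be simulated by rejection sampling, with at most $100$ expected queries to $F$.

Consider a learner taking at most $T$ steps. Compare with a second experiment in which the reference answers come from an independent random function. The two experiments can be coupled to agree until $F(b^*,\cdot)$ is queried through the base model.

In the second experiment, $b^*$ is independent of all queries, so such a query occurs with probability at most $100Te^{-d/8}$. The accuracy in that experiment is at most $1/2+T2^{-H}$. The true average accuracy is therefore at most
$$\frac12+T2^{-H}+100Te^{-d/8}.$$
Reaching $0.6$ requires $T=\exp(\Omega(B\sqrt H))$.

**Part 2.** The randomized exponential time hypothesis, sparsification (Impagliazzo et al., 2001) and quasilinear PCPs (Dinur, 2007) give constants $\gamma,c>0$ with the following property. Consider 3-CNF formulas with at most $d$ variables and $d$ clauses, each clause having three distinct variables. Distinguishing satisfiable formulas from those in which no assignment satisfies more than a $1-\gamma$ fraction of the clauses takes time $2^{d/\log^cd}$.

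Set $d=\lfloor c'B^2H\rfloor$, $\beta=B/\sqrt d$ and $n'=\lfloor(H-1)/3\rfloor$. For a small enough constant $c'$, the bound (5) is at most $\gamma/24$.

A prompt is a uniform clause. The model reads its three variables and answers with the truth value of the clause, flipped with probability $\gamma/8$. The reference answer is always "true."

If $b$ satisfies the formula, then $\theta=\beta b$ has norm at most $B$ and accuracy at least $1-\gamma/4$. For an arbitrary $\theta$, the readings within each clause are distributed as the restriction of one random assignment with independent coordinates. In the unsatisfiable case, every $\theta$ therefore has accuracy at most $1-7\gamma/8$.

Take $\epsilon_0=\gamma/4$. Running the learner a constant number of times and estimating the accuracy of its outputs distinguishes the two cases. Each posterior call costs at most $8/\gamma$ expected rollouts to simulate. The time must therefore be $\exp(\tilde\Omega(B^2H))$.

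**Part 3.** Set
$$d=\Big\lceil\frac{B^2H}{6l\log(20H)}\Big\rceil,\qquad\beta=\frac B{\sqrt d},\qquad n'=\Big\lceil\frac{4\log(20H)}{\beta^2}\Big\rceil .$$
The range of $l$ gives $B^2\le B\sqrt H\le d\le H^2$. Hence $\beta\le1$ and $\log^2d\le l\le d/2$. For large $H$, we also have $ln'\le H-1$.

Take the tasks to be the examples of Assumption 7. On prompt $x$, the model reads the $l$ coordinates in $x$ and answers with their product. Under $\theta=\beta b$, which has norm $B$, all readings are correct with probability at least $19/20$ by (5). The optimal accuracy is therefore at least $0.9$.

The base model and the kernel are computable in polynomial time without knowing $b$. A learner within $0.3$ of optimal predicts a fresh label with probability at least $0.6$. By Assumption 7, it takes time $\exp(\tilde\Omega(d))=\exp(\tilde\Omega(B^2H/l))$. ∎
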